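# Quality and Quantity: Prediction Guarantees for Selective Gaussian Process Learning under Feedback and Data Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn online must delete data, and their inputs usually depend on what they have observed. This paper strengthens the prediction guarantee of Yang, Dai, Cheng, Huang and Shi for distributed error-informed Gaussian processes (EIGP) to cover both effects. We attach logarithmically many running averages to each of the $\bar N$ stored samples and project the EIGP prediction onto a ball computed from them. The resulting bound holds at all times and query points, under arbitrary feedback and arbitrary deletion, with a logarithmic multiplier. It has no truncation term, and it is governed by the best neighbor and threshold, or by the pooled data if measurements are shared. For unmodified EIGP with exogenous data, we also reduce both terms of the original bound. Under feedback, the original bound fails: the optimal multiplier over $T$ steps is asymptotically $\sqrt{2\bar N\log(T/\bar N)}$. In fact, every predictor that uses only the stored samples can be forced to make an error of constant size, whereas ours is $O(\sqrt{\log(T)/\bar N})$ on the same data stream.

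## I. Introduction

Robot teams and sensor networks often have to learn an unknown function while they operate. Gaussian process (GP) regression is attractive for such multi-agent systems (MASs) because its predictions come with error bounds. To run in real time, however, each agent must limit its dataset and the number of models it consults.

Yang et al. [1] meet these limits with EIGP. Each agent deletes the stored sample least similar to its current input, truncates its posterior mean, and aggregates selected neighbors. Their main theorem bounds the error at one time step by a weighted average of truncation and variance terms. It rests on Bayesian bounds of the type in [2], [3], which require that the local GP formulas describe the conditional law of the function. This can fail when feedback influences which samples survive.

Other results address parts of this problem. Zheng [4] determines the sharp order of uniform bands for the exact posterior given the complete history, and [5] treats non-Gaussian noise. For functions of bounded kernel norm, self-normalized bounds allow adaptive inputs at the cost of an information-gain factor [6], [7]. They extend to resets and sliding windows [8], while [9] shows that polylogarithmic widths are impossible for some kernels. Among cooperative methods, [10] carries the bound of [3] over to streaming experts. The works [11], [12] use deterministic bounds that tolerate any deletion rule, but need bounded noise and have multipliers of order $\sqrt{\bar N}$. To our knowledge, no earlier result gives a logarithmic multiplier under both arbitrary feedback and arbitrary deletion.

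This paper makes three contributions. Firstly, we construct a *guarded* EIGP with such a guarantee (Theorem 1). For rough Matérn kernels, it matches the standard deviation of a centralized GP up to the logarithmic factor (Corollary 1). Secondly, we tighten the bound of [1] for the unmodified predictor with exogenous data, make it uniform, and give its counterpart under feedback (Theorem 2). Lastly, we prove that this counterpart has the optimal leading constant, and that Theorem 1 is unattainable from the stored samples alone (Theorem 3).

Several ingredients have precedents. Confidence balls around local averages are standard in metric bandits [13], [14], [15], where the history or a growing set of cells is kept. Counting arrivals from the moment an item is stored is a device from streaming algorithms [16], [17]. Our observation is that the counters of the *oldest* relevant sample cover all relevant samples, whatever has been deleted. The lower bound uses rejection sampling and a two-point argument, in the spirit of results on data missing not at random [18]. The new step there is to realize the selection through a deletion rule that never looks at the outputs.

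Section II gives the setting, Section III the method and its guarantees, and Section IV the lower bounds. Section V concludes.

## II. Preliminaries and Problem Statement

### A. Notation and Graph Theory

The agents $\mathcal V=\{1,\dots,n\}$ communicate over an undirected graph, and $\bar{\mathcal N}_i$ consists of agent $i$ and its neighbors. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The standard normal density and distribution function are $\varphi$ and $\Phi$.

If $\boldsymbol z\in\mathbb R^d$ and $\boldsymbol Z\in\mathbb R^{N\times d}$ have independent standard normal entries, then for $u\ge0$ [19]

$$
\Pr\{\|\boldsymbol z\|>\sqrt d+\sqrt{2u}\}\le e^{-u},\qquad
\Pr\{\|\boldsymbol Z\|>\sqrt N+\sqrt d+\sqrt{2u}\}\le e^{-u}. \tag{1}
$$

### B. Gaussian Process Regression

*1) Training Dataset:* The agents learn $\boldsymbol f=[f^1,\dots,f^d]^\top$ on a compact set $\mathbb X\subset\mathbb R^m$ contained in a ball of radius $D$.

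**Assumption 1.** The components of $\boldsymbol f$ are independent centered GPs with continuous paths and kernel $\kappa(\boldsymbol x,\boldsymbol x')=\kappa(\|\boldsymbol x-\boldsymbol x'\|)\ge0$. Moreover, $\kappa_0=\kappa(0)>0$ and $\kappa_0-\kappa(r)\le Lr$ for some $L>0$.

We use the pseudometric $\Delta(\boldsymbol x,\boldsymbol x')=\sqrt{2(\kappa_0-\kappa(\boldsymbol x,\boldsymbol x'))}$, which is the standard deviation of $f^j(\boldsymbol x)-f^j(\boldsymbol x')$.

**Assumption 2.** There is a filtration $(\mathcal F_k)_{k\ge0}$ such that $\boldsymbol f$ is $\mathcal F_0$-measurable. At step $k\ge1$, the set of agents that measure and their inputs $\boldsymbol x_{s,k}\in\mathbb X$ are $\mathcal F_{k-1}$-measurable. The outputs are $\boldsymbol y_{s,k}=\boldsymbol f(\boldsymbol x_{s,k})+\boldsymbol\omega_{s,k}$. The vector $(\boldsymbol\omega_{s,k})_{s\in\mathcal V}$ is $\mathcal F_k$-measurable, independent of $\mathcal F_{k-1}$, and distributed as $\mathcal N(0,\sigma_\omega^2\boldsymbol I_{nd})$ with $\sigma_\omega>0$.

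The prior and noise are those used in the proofs of [1]. The inputs may depend on all past measurements and on $\boldsymbol f$ itself, as the state of a dynamical system does.

Starting from $\mathbb D_s(0)=\emptyset$, agent $s$ forms $\mathbb D_s(k)$ by keeping at most $\bar N$ pairs from $\mathbb D_s(k-1)$ and its new pair. Any rule may be used. When its memory is full, the *similarity rule* of [1] replaces the stored pair whose input has the smallest kernel value with the new input.

Quantities are called *exogenous* if they are jointly independent of the function and the noise. The data are exogenous if the sampling times, inputs and deletion decisions are.

*2) Online Learning with GPs:* We suppress the step $k$. Let $\boldsymbol K_s$, $\boldsymbol k_s(\boldsymbol x)$ and $\boldsymbol Y_s$ be the Gram matrix, kernel vector and output matrix of $\mathbb D_s$, and put $\bar{\boldsymbol K}_s=\boldsymbol K_s+\sigma_\omega^2\boldsymbol I$. Then

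$$
\boldsymbol\mu_s=\boldsymbol Y_s^\top\bar{\boldsymbol K}_s^{-1}\boldsymbol k_s,\qquad
\sigma_s^2=\kappa_0-\boldsymbol k_s^\top\bar{\boldsymbol K}_s^{-1}\boldsymbol k_s .
$$

For a threshold $\rho\in[0,\kappa_0]$, let $\mathbb I_s(\boldsymbol x,\rho)$ index the stored inputs with $\kappa(\boldsymbol x,\boldsymbol x_{s,p})\ge\rho$, and let $\bar{\mathbb I}_s$ index the others. Split $\boldsymbol k_s=\boldsymbol k_s^{\mathbb I}+\boldsymbol k_s^{\bar{\mathbb I}}$ into vectors supported on these sets. EIGP predicts

$$
\hat{\boldsymbol f}_i(\boldsymbol x)=\sum_{s\in\bar{\mathcal N}_i}w_{is}(\boldsymbol x)\tilde{\boldsymbol\mu}_s(\boldsymbol x),\qquad
\tilde{\boldsymbol\mu}_s=\boldsymbol Y_s^\top\bar{\boldsymbol K}_s^{-1}\boldsymbol k_s^{\mathbb I}. \tag{2}
$$

We allow any data-dependent weights that are nonnegative and sum to one. This covers the greedy and adaptive variants of [1].

### C. Objective

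Define

$$
\bar\sigma^2(M,\rho)=\kappa_0-\frac{M\rho^2}{M\kappa_0+\sigma_\omega^2},\qquad \underline\sigma=\bar\sigma(n\bar N,\kappa_0).
$$

Thus $\bar\sigma(M,\rho)\ge\underline\sigma>0$ whenever $M\le n\bar N$.

Let $\delta_x=1-(1-\delta)^d$. For one step and one query per agent, [1, Theorem 1] asserts, with probability at least $1-n^2\delta_x$, that

$$
\|\hat{\boldsymbol f}_i-\boldsymbol f\|\le\sum_s w_{is}\Big(\frac{\lambda\rho|\bar{\mathbb I}_s|}{\sigma_\omega^2}+2\sqrt{d\beta_\delta}\;\bar\sigma(|\mathbb I_s|,\rho)\Big),\qquad i\in\mathcal V, \tag{3}
$$

and stacks these bounds over the agents. We have written out the truncation term and indexed each summand by the contributing agent. Here $\beta_\delta\ge2\log(1/\delta)$ is a grid constant and, for a parameter $\delta_n\in(0,1)$,

$$
\lambda=2\sqrt{d\beta_\delta\kappa_0}+\sigma_\omega\big(d+2\sqrt{d\log(1/\delta_n)}+2\log(1/\delta_n)\big)^{1/2}.
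$$

Our objective is to remove the first term of (3), replace the average by a minimum, and make the bound uniform and valid under Assumption 2.

## III. Guarded Cooperative Learning

### A. Prediction Quantification

We first compute the exact cost of truncation. Define

$$
\tilde\sigma_s^2(\boldsymbol x)=\sigma_s^2(\boldsymbol x)+(\boldsymbol k_s^{\bar{\mathbb I}})^\top\bar{\boldsymbol K}_s^{-1}\boldsymbol k_s^{\bar{\mathbb I}} .
$$

**Property 1.** For every dataset,

$$
\underline\sigma\le\sigma_s\le\bar\sigma(|\mathbb I_s|,\rho),\qquad
\tilde\sigma_s^2\le\sigma_s^2+\rho^2|\bar{\mathbb I}_s|/\sigma_\omega^2 .
$$

If the data, threshold and query are exogenous, then conditionally on these choices $\tilde{\boldsymbol\mu}_s(\boldsymbol x)-\boldsymbol f(\boldsymbol x)\sim\mathcal N(0,\tilde\sigma_s^2\boldsymbol I_d)$.

*Proof.* For a coefficient vector $\boldsymbol a$, put

$$
P(\boldsymbol a)=(\kappa_0-2\boldsymbol a^\top\boldsymbol k_s+\boldsymbol a^\top\boldsymbol K_s\boldsymbol a)^{1/2},\qquad
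V(\boldsymbol a)=P^2(\boldsymbol a)+\sigma_\omega^2\|\boldsymbol a\|^2 .
$$

For a fixed design, $\boldsymbol Y_s^\top\boldsymbol a-\boldsymbol f(\boldsymbol x)\sim\mathcal N(0,V(\boldsymbol a)\boldsymbol I_d)$. With $\boldsymbol a^*=\bar{\boldsymbol K}_s^{-1}\boldsymbol k_s$, completing the square gives

$$
V(\boldsymbol a)=\sigma_s^2+(\boldsymbol a-\boldsymbol a^*)^\top\bar{\boldsymbol K}_s(\boldsymbol a-\boldsymbol a^*).
$$

Hence $V(\bar{\boldsymbol K}_s^{-1}\boldsymbol k_s^{\mathbb I})=\tilde\sigma_s^2$, which proves the last claim. The bound on $\tilde\sigma_s^2$ follows because $\bar{\boldsymbol K}_s\succeq\sigma_\omega^2\boldsymbol I$ and the omitted kernel values lie in $[0,\rho]$.

The vector equal to $\rho/(|\mathbb I_s|\kappa_0+\sigma_\omega^2)$ on $\mathbb I_s$ and zero elsewhere has $V\le\bar\sigma^2(|\mathbb I_s|,\rho)$. This bounds $\sigma_s$ from above. Finally, the triangle inequality for standard deviations gives

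$$
1\le P(\boldsymbol a)/\sqrt{\kappa_0}+\|\boldsymbol a\|_1 . \tag{4}
$$

By Cauchy–Schwarz, $1\le(\kappa_0^{-1}+\bar N\sigma_\omega^{-2})V(\boldsymbol a^*)\le\sigma_s^2/\underline\sigma^2$. ∎

**Remark 1.** The upper bound on $\sigma_s$ is the one in [1, Lemma 2]. Splitting the variance into a posterior part and a computational part is a known idea, see [20].

We also need an explicit form of the classical chaining bound. For $r>0$ and $\alpha\in(0,1)$, let

$$
G(r,L,\alpha)=\sqrt d+\sqrt{4m\log(32+256LD/r^2)+2\log(3/\alpha)} .
$$

**Lemma 1.** Let $\boldsymbol g$ be a continuous process on $\mathbb X$ with $d$ independent, identically distributed, centered Gaussian components. Suppose that each has variance at most $v^2$, and that its increment variance satisfies $\Delta_g^2(\boldsymbol x,\boldsymbol x')\le2L\|\boldsymbol x-\boldsymbol x'\|$. Put $G=G(r,L,\alpha)$. With probability at least $1-\alpha$, for all $\boldsymbol x,\boldsymbol x'\in\mathbb X$,

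$$
\|\boldsymbol g(\boldsymbol x)-\boldsymbol g(\boldsymbol x')\|\le G\,(\Delta_g(\boldsymbol x,\boldsymbol x')+r),\qquad \|\boldsymbol g(\boldsymbol x)\|\le G\,(v+r).
$$

*Proof.* Put $\ell=m\log(32+256LD/r^2)$, $u=2\ell+\log(3/\alpha)$ and $\epsilon_j=4^{-j}r/8$, so that $G=\sqrt d+\sqrt{2u}$. By the volume bound, $\mathbb X$ contains a Euclidean $\epsilon_j^2/(2L)$-net $\mathcal Z_j$ with

$$
|\mathcal Z_j|\le(1+4LD/\epsilon_j^2)^m\le e^\ell16^{jm}.
$$

For $j\ge1$ this is at most $2^{-j}e^{2j\ell}$. Give each point of $\mathcal Z_j$ a parent in $\mathcal Z_{j-1}$ at $\Delta_g$-distance at most $\epsilon_{j-1}$. By (1), each of the following statements fails with probability at most $\alpha/3$:

1. All pairs in $\mathcal Z_0$ have increments of norm at most $G\Delta_g$.
2. All points in $\mathcal Z_0$ satisfy $\|\boldsymbol g\|\le Gv$.
3. For all $j\ge1$, every increment between a point of $\mathcal Z_j$ and its parent has norm at most $jG\epsilon_{j-1}$.

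For the third statement, the failure probability is at most $\sum_{j\ge1}2^{-j}e^{2j\ell}e^{-ju}\le\alpha/3$.

Since $\sum_{j\ge1}j\epsilon_{j-1}=2r/9<r/4$, every net point is within $\Delta_g$-distance $r/4$ of its ancestor in $\mathcal Z_0$, and their values differ by at most $Gr/4$. Both claims follow on $\bigcup_j\mathcal Z_j$ by the triangle inequality, and on $\mathbb X$ by continuity. ∎

### B. Model Update Strategy

The datasets and the deletion rule are left unchanged. Agent $s$ hears the new samples of a fixed set $\mathcal H_s$ with $s\in\mathcal H_s\subseteq\bar{\mathcal N}_s$. The choice $\mathcal H_s=\{s\}$ shares no measurements, as in [1]. Set

$$
r_0=\underline\sigma/4,\qquad J=\lceil\log_2(3\sqrt{\kappa_0}/r_0)\rceil,\qquad r_l=2^lr_0\quad(0\le l\le J).
$$

When agent $s$ stores its sample of step $p$, it opens a *counter* $(s,p,l)$ for each level $l$. The sample of agent $s'$ at step $t$ *qualifies* for this counter if

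$$
s'\in\mathcal H_s,\qquad t\ge p,\qquad \Delta(\boldsymbol x_{s',t},\boldsymbol x_{s,p})\le r_l .
$$

The counter absorbs qualifying samples in order of time, with ties broken by agent index, until it has absorbed $n\bar N$ of them. It records only their number $c\ge1$ and their mean output $\bar{\boldsymbol y}$. Absorbed samples are never subtracted. The counter is discarded when the sample that opened it is deleted.

For $\delta\in(0,1)$, define

$$
B_k=G(r_0,L,\alpha_k),\qquad \alpha_k=\frac{\delta}{2n^2\bar N(J+1)k(k+1)} . \tag{5}
$$

At step $k$ and query $\boldsymbol x$, the *ball of a counter* has center $\bar{\boldsymbol y}$ and radius

$$
B_k\big(\sigma_\omega/\sqrt c+\Delta(\boldsymbol x,\boldsymbol x_{s,p})+r_l+r_0\big). \tag{6}
$$

The *prior ball* has center $0$ and radius $B_k(\sqrt{\kappa_0}+r_0)$.

**Lemma 2.** Under Assumptions 1 and 2, with probability at least $1-\delta$, all these balls contain $\boldsymbol f(\boldsymbol x)$ for all $k\ge1$ and $\boldsymbol x\in\mathbb X$.

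*Proof.* We control every counter that could be opened, as if it were never discarded. The resulting event does not refer to the deletion decisions.

Fix $s,p,l$ and $c\in\{1,\dots,n\bar N\}$. Let $\chi_{s',t}$ indicate that sample $(s',t)$ exists and is among the first $c$ qualifying ones. Set all indicators to zero if agent $s$ does not measure at step $p$. Each $\chi_{s',t}$ is determined by the sampling decisions and inputs up to step $t$, so it is $\mathcal F_{t-1}$-measurable. Put

$$
\boldsymbol S_k=\sum_{t\le k}\sum_{s'}\chi_{s',t}\boldsymbol\omega_{s',t},\qquad C_k=\sum_{t\le k}\sum_{s'}\chi_{s',t}\le c .
$$

For every $\boldsymbol b\in\mathbb R^d$, the process $\exp(\mathrm i\,\boldsymbol b^\top\boldsymbol S_k+\sigma_\omega^2\|\boldsymbol b\|^2C_k/2)$ is a bounded martingale. Its limit therefore has mean one. If $\boldsymbol z$ is an independent standard normal vector, it follows that $\boldsymbol S_\infty+\sigma_\omega\sqrt{c-C_\infty}\,\boldsymbol z$ has characteristic function $\exp(-c\sigma_\omega^2\|\boldsymbol b\|^2/2)$. Hence (1) gives

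$$
\Pr\{C_\infty=c,\ \|\boldsymbol S_\infty\|>B_p\sigma_\omega\sqrt c\}\le\alpha_p .
$$

The sum of these bounds over $s,p,l,c$ is $\delta/2$. Outside the corresponding events, the mean noise of every counter at every step $k\ge p$ has norm at most $B_k\sigma_\omega/\sqrt c$.

Next apply Lemma 1 to $\boldsymbol f$ with $r=r_0$ and $\alpha=\delta/2$, noting that $G(r_0,L,\delta/2)\le B_k$. Its second inequality covers the prior ball. Every absorbed input is within $\Delta$-distance $\Delta(\boldsymbol x,\boldsymbol x_{s,p})+r_l$ of $\boldsymbol x$. Averaging the first inequality over these inputs and adding the noise bound gives (6). ∎

### C. Guarded Gaussian Process Regression

**Algorithm 1** (Guarded EIGP for agent $i$ at query $\boldsymbol x$).

1. Compute $\hat{\boldsymbol f}_i(\boldsymbol x)$ by (2).
2. Obtain from each $s\in\bar{\mathcal N}_i$ with a nonempty dataset its counter ball of smallest radius.
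3. Among these balls and the prior ball, select one of smallest radius $R_i(\boldsymbol x)$.
4. Return the Euclidean projection $\check{\boldsymbol f}_i(\boldsymbol x)$ of $\hat{\boldsymbol f}_i(\boldsymbol x)$ onto that ball.

**Remark 2.** The counters of an agent occupy $\bar N(J+1)(d+1)$ numbers, where $J=O(\log(2+n\bar N\kappa_0/\sigma_\omega^2))$. This count does not depend on the horizon, the input dimension or the size of $\mathbb X$. The Gram matrix already occupies $\bar N^2$ numbers. Each heard sample or query costs an agent $O(\bar N(m+dJ))$ additional operations.

Call a nonempty set $\mathcal Q\subseteq\bar{\mathcal N}_i$ a *group* of agent $i$ if $\mathcal Q\subseteq\mathcal H_s$ for all $s\in\mathcal Q$. Every single member of $\bar{\mathcal N}_i$ forms a group. On a complete graph with shared measurements, $\mathcal V$ is also a group. Define

$$
\sigma_i^\star(\boldsymbol x)=\min_{\text{groups }\mathcal Q}\ \min_{0\le\rho\le\kappa_0}\ \bar\sigma\Big(\sum_{s\in\mathcal Q}|\mathbb I_s(\boldsymbol x,\rho)|,\ \rho\Big).
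$$

**Lemma 3.** For every sequence of samples and deletions, $R_i(\boldsymbol x)\le6B_k\sigma_i^\star(\boldsymbol x)$.

*Proof.* Fix $\mathcal Q$ and $\rho$. Write $M=\sum_{s\in\mathcal Q}|\mathbb I_s(\boldsymbol x,\rho)|\le n\bar N$ and $\bar\sigma=\bar\sigma(M,\rho)\ge4r_0$. If $\bar\sigma^2\ge\kappa_0/27$, the prior ball has radius at most $(\sqrt{27}+1/4)B_k\bar\sigma\le6B_k\bar\sigma$.

Otherwise $M\ge1$. Put $v=\sigma_\omega^2/M$ and $r=\sqrt{2(\kappa_0-\rho)}$. Since $\kappa_0^2-\rho^2\ge\rho r^2$ and $\rho\le\kappa_0$,

$$
\bar\sigma^2=\frac{\kappa_0^2-\rho^2+\kappa_0v}{\kappa_0+v}
\ge\frac{\rho\,(r^2+v)}{\kappa_0+v}
\ge\Big(1-\frac{\bar\sigma^2}{\kappa_0}\Big)(r^2+v)
\ge\frac{26}{27}(r^2+v). \tag{7}
$$

Let $(s,p)$ be an oldest of the $M$ stored samples. All $M$ inputs are within $\Delta$-distance $r$ of $\boldsymbol x$, hence within $2r$ of $\boldsymbol x_{s,p}$. They were measured at steps $p,\dots,k$ by agents in $\mathcal Q\subseteq\mathcal H_s$.

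Choose the smallest $l$ with $r_l\ge2r$. It exists because $2r<3\sqrt{\kappa_0}\le r_J$, and it satisfies $r_l\le4r+r_0$. The counter $(s,p,l)$ is still open, and all $M$ samples qualify for it. Therefore $c\ge M$, whether or not the counter is full. By Cauchy–Schwarz and (7), its radius is at most

$$
B_k(\sqrt v+5r+2r_0)\le B_k\big(\sqrt{26(r^2+v)}+\bar\sigma/2\big)\le(\sqrt{27}+1/2)B_k\bar\sigma\le6B_k\bar\sigma .\qquad∎
$$

### D. Prediction Guarantee

**Theorem 1.** Let Assumptions 1 and 2 hold, with any deletion rule, thresholds and aggregation weights. With probability at least $1-\delta$, simultaneously for all $k\ge1$, $i\in\mathcal V$ and $\boldsymbol x\in\mathbb X$,

$$
\|\check{\boldsymbol f}_i(\boldsymbol x)-\boldsymbol f(\boldsymbol x)\|\le\min\Big\{\|\hat{\boldsymbol f}_i(\boldsymbol x)-\boldsymbol f(\boldsymbol x)\|,\ 12B_k\,\sigma_i^\star(\boldsymbol x)\Big\}. \tag{8}
$$

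On the same event, the stacked error of the MAS at any queries $\boldsymbol x_1,\dots,\boldsymbol x_n$ is at most $12B_k(\sum_i\sigma_i^\star(\boldsymbol x_i)^2)^{1/2}$. Moreover,

$$
B_k=O\Big(\sqrt{d+m\log(2n\bar N)+\log(k/\delta)}\Big),
$$

with a constant depending only on $LD/\kappa_0$ and $\kappa_0/\sigma_\omega^2$.

*Proof.* On the event of Lemma 2, the selected ball contains $\boldsymbol f(\boldsymbol x)$. Projection onto a closed convex set does not increase the distance to any point of that set, which gives the first entry of the minimum. Both $\check{\boldsymbol f}_i(\boldsymbol x)$ and $\boldsymbol f(\boldsymbol x)$ lie in the ball, so their distance is at most $2R_i(\boldsymbol x)$. Lemma 3 gives the second entry, and summing squares gives the stacked bound. The order of $B_k$ follows from (5) and $r_0^{-2}=16(\kappa_0^{-1}+n\bar N\sigma_\omega^{-2})$. ∎

**Remark 3.** The minimum over neighbors in (8) rewards quality, and the pooled count rewards quantity. The scale $\sigma_i^\star$ cannot be improved in general. If the whole history consists of $M$ exogenous samples at $\boldsymbol x$, the posterior of $\boldsymbol f(\boldsymbol x)$ is Gaussian with covariance exactly $\bar\sigma^2(M,\kappa_0)\boldsymbol I_d$.

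For rough kernels, this scale is comparable to the posterior standard deviation for every design.

**Corollary 1.** Let $\kappa$ be a Matérn kernel of smoothness $\nu\in[1/2,1)$. Let $\sigma_{\mathcal Q}$ be the GP standard deviation computed from all data stored by a group $\mathcal Q$ of agent $i$. On the event of Theorem 1,

$$
\|\check{\boldsymbol f}_i(\boldsymbol x)-\boldsymbol f(\boldsymbol x)\|\le C B_k\,\sigma_{\mathcal Q}(\boldsymbol x),
$$

where $C$ depends only on $\kappa$ and $m$.

*Proof.* The kernel is decreasing and satisfies $\kappa_0-\kappa(h)\le C_1h^{2\nu}$. Its reproducing kernel Hilbert space on $\mathbb R^m$ is the Sobolev space $H^{\nu+m/2}$, with an equivalent norm [21, Cor. 10.13]. Fix a smooth $\psi:\mathbb R^m\to[0,1]$ supported in the unit ball with $\psi(0)=1$. For $h\le1$, the function $\psi_h=\psi((\cdot-\boldsymbol x)/h)$ has squared kernel norm at most $C_2h^{-2\nu}$.

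Let $M(h)$ count the group's stored inputs within Euclidean distance $h$ of $\boldsymbol x$, and let $\boldsymbol a^*$ be the GP coefficients of the pooled data. The reproducing property and Cauchy–Schwarz give

$$
1=\psi_h(\boldsymbol x)\le P(\boldsymbol a^*)\sqrt{C_2}\,h^{-\nu}+\|\boldsymbol a^*\|\sqrt{M(h)}
\le\sigma_{\mathcal Q}\sqrt{C_2h^{-2\nu}+M(h)/\sigma_\omega^2}.
$$

Let $h_*$ be the smallest $h\in(0,1]$ with $M(h)\ge\sigma_\omega^2h^{-2\nu}$, or $h_*=1$ if there is none. Letting $h\uparrow h_*$ yields $h_*^{2\nu}\le(C_2+1)\sigma_{\mathcal Q}^2$.

If such an $h$ exists, take $\rho=\kappa(h_*)$. The identity in (7) gives

$$
(\sigma_i^\star)^2\le2(\kappa_0-\rho)+\sigma_\omega^2/M(h_*)\le(2C_1+1)h_*^{2\nu}.
$$

Otherwise $(\sigma_i^\star)^2\le\kappa_0=\kappa_0h_*^{2\nu}$. In both cases (8) proves the claim. ∎

**Remark 4.** For Matérn kernels on the unit cube, a uniform posterior band valid for all fixed designs of size $\bar N$ already needs a multiplier of order $\sqrt{\log\bar N}$ [4, Cor. 3.3]. Corollary 1 attains this order under feedback and deletion, over horizons polynomial in $\bar N$.

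We now turn to the unmodified predictor. By (8), the guarded predictor inherits each of the following bounds on the event of Theorem 1.

**Theorem 2.** Under Assumptions 1 and 2, the inequality

$$
\|\hat{\boldsymbol f}_i(\boldsymbol x)-\boldsymbol f(\boldsymbol x)\|\le q\sum_{s}w_{is}(\boldsymbol x)\tilde\sigma_s(\boldsymbol x) \tag{9}
$$

holds for all agents and all weights in each of the following cases.

(a) Let the data, thresholds and one query per agent be exogenous, and fix a step. Let $q^2$ be the $(1-\delta_x)$-quantile of $\chi^2_d$. Then (9) holds at these queries with probability at least $1-\delta_x\sum_i|\bar{\mathcal N}_i|$.

(b) Let the data be exogenous and $\kappa$ nonincreasing. With probability at least $1-\delta$, (9) holds for all $k$, $\boldsymbol x$ and thresholds, with

$$
q=2G\Big(1,\ \frac{4\kappa_0L}{\underline\sigma^4},\ \frac{\delta}{n(\bar N+1)^{m+1}k(k+1)}\Big).
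$$

(c) Let the feedback and deletion be arbitrary, and fix an integer $T\ge\bar N$. With probability at least $1-\delta$, (9) holds for all $k\le T$, $\boldsymbol x$ and thresholds, with

$$
q=\sqrt{2\bar N\log(eT/\bar N)}+C\sqrt{\bar N},
$$

where $C$ does not depend on $\bar N$, $T$, the feedback or the deletion rule.

*Proof.* By the triangle inequality, it suffices to show $\|\tilde{\boldsymbol\mu}_s-\boldsymbol f\|\le q\tilde\sigma_s$ for all relevant agents and queries.

(a) Apply Property 1 and a union bound over the pairs $(i,s)$ with $s\in\bar{\mathcal N}_i$.

(b) Condition on the exogenous choices, and fix $s$, $k$ and a set $\mathbb I$ of stored indices. With $\mathbb I$ held fixed, the error $\tilde{\boldsymbol\mu}_s-\boldsymbol f$ is a continuous Gaussian process in $\boldsymbol x$. It is the difference of the independent processes $\boldsymbol\mu_s-\boldsymbol f$ and $\boldsymbol Y_s^\top\bar{\boldsymbol K}_s^{-1}\boldsymbol k_s^{\bar{\mathbb I}}$.

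Each entry of $\boldsymbol k_s(\boldsymbol x)-\boldsymbol k_s(\boldsymbol x')$ has modulus at most $\sqrt{\kappa_0}\,\Delta(\boldsymbol x,\boldsymbol x')$. Hence each component of the error has increment variance at most

$$
(1+\bar N\kappa_0/\sigma_\omega^2)\Delta^2\le\kappa_0\Delta^2/\underline\sigma^2 .
$$

Normalizing two vectors of norm at least $\underline\sigma$ multiplies their distance by at most $2/\underline\sigma$. The components of $(\tilde{\boldsymbol\mu}_s-\boldsymbol f)/\tilde\sigma_s$ therefore have unit variance and increment variance at most $4\kappa_0\Delta^2/\underline\sigma^4$. Apply Lemma 1 with $v=r=1$ and with $4\kappa_0L/\underline\sigma^4$ in place of $L$.

Every set $\mathbb I_s(\boldsymbol x,\rho)$ is cut out by a Euclidean ball. Balls have VC dimension $m+1$ [22], so Sauer's lemma leaves at most $(\bar N+1)^{m+1}$ such sets. A union bound over these sets, $s$ and $k$ completes this case.

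(c) Put $\boldsymbol a=\bar{\boldsymbol K}_s^{-1}\boldsymbol k_s^{\mathbb I}$. The identity $\tilde\sigma_s^2=V(\boldsymbol a)$ is algebraic, so it holds for any inputs. If $\boldsymbol\Omega$ is the matrix of stored noise vectors, then

$$
\tilde{\boldsymbol\mu}_s-\boldsymbol f(\boldsymbol x)=\boldsymbol\Omega^\top\boldsymbol a+\Big(\sum_pa_p\boldsymbol f(\boldsymbol x_{s,p})-\boldsymbol f(\boldsymbol x)\Big).
$$

As in sample compression arguments [23], apply (1) to every agent and each of the at most $(eT/\bar N)^{\bar N}$ sets of $\bar N$ steps. Removing rows does not increase the spectral norm. With probability at least $1-\delta/2$, all possible $\boldsymbol\Omega$ thus satisfy

$$
\|\boldsymbol\Omega\|/\sigma_\omega\le\sqrt{\bar N}+\sqrt d+\sqrt{2\bar N\log(eT/\bar N)}+\sqrt{2\log(2n/\delta)} .
$$

Since $\sigma_\omega\|\boldsymbol a\|\le\tilde\sigma_s$, this bounds the first term.

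By Lemma 1, $\sup\|\boldsymbol f\|\le F=2\sqrt{\kappa_0}\,G(\sqrt{\kappa_0},L,\delta/2)$ with probability at least $1-\delta/2$. By (4), the second term then has norm at most

$$
F(1+\|\boldsymbol a\|_1)\le F\big(P(\boldsymbol a)/\sqrt{\kappa_0}+2\sqrt{\bar N}\|\boldsymbol a\|\big)\le F\sqrt{\kappa_0^{-1}+4\bar N\sigma_\omega^{-2}}\;\tilde\sigma_s .
$$

Hence $C=1+\sqrt d+\sqrt{2\log(2n/\delta)}+F\sqrt{\kappa_0^{-1}+4\sigma_\omega^{-2}}$ suffices. ∎

**Remark 5.** Part (a) improves (3) directly. Bounding each coordinate separately shows that $q\le\sqrt{2d\log(1/\delta)}\le\sqrt{d\beta_\delta}$. Property 1 then gives

$$
q\tilde\sigma_s\le\sqrt{d\beta_\delta}\,\bar\sigma(|\mathbb I_s|,\rho)+q\rho\sqrt{|\bar{\mathbb I}_s|}/\sigma_\omega .
$$

The variance term of (3) is thus at least halved. The truncation term, when nonzero, is divided by $\lambda\sqrt{|\bar{\mathbb I}_s|}/(q\sigma_\omega)\ge2\sqrt{\kappa_0|\bar{\mathbb I}_s|}/\sigma_\omega$. If $\delta_n\le\delta_x$, this factor is also at least $\sqrt{|\bar{\mathbb I}_s|}$, because $\Pr\{\chi_d^2>d+2\sqrt{du}+2u\}\le e^{-u}$ [24]. In the failure probability, $n^2$ is replaced by $\sum_i|\bar{\mathcal N}_i|\le n^2$.

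## IV. Worst-Case Demonstration

This section shows that the large multiplier in Theorem 2(c) is necessary, and that Theorem 1 requires information beyond the stored pairs. Both conclusions hold for the similarity rule of [1].

**Theorem 3.** Let Assumption 1 hold with $\kappa$ strictly decreasing, and let $\mathbb X$ contain a line segment with endpoint $\boldsymbol x^*$. Suppose that

$$
\theta=\frac{\bar N\kappa_0}{\bar N\kappa_0+\sigma_\omega^2}\ge\frac12,\qquad u>0,\qquad T\ge12\bar Ne^{(u+1)^2/2}.
$$

There is a sampling policy for the MAS that uses only past measurements and independent randomization, keeps all inputs arbitrarily close to $\boldsymbol x^*$, and has the following properties at step $T$ under the similarity rule.

(a) Every predictor $\boldsymbol\psi$ that is a function of the input–output pairs stored in the whole MAS satisfies

$$
\Pr\{\|\boldsymbol\psi-\boldsymbol f(\boldsymbol x^*)\|\ge u\sigma_\omega\}\ge\Phi(-2u\sigma_\omega/\sqrt{\kappa_0})-(n+1)e^{-\bar N/8}.
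$$

(b) Let $\rho$ be the smallest entry of $\boldsymbol k_s(\boldsymbol x^*)$, so that nothing is truncated. With probability at least $1-(n+2)e^{-\bar N/8}$, all agents store the same $\bar N$ inputs, and for all $i$ and all weights

$$
\|\hat{\boldsymbol f}_i(\boldsymbol x^*)-\boldsymbol f(\boldsymbol x^*)\|\ge\Big((u-1)\sqrt{\theta\bar N}-\frac{\sigma_\omega}{\sqrt{\kappa_0}}\Big)\bar\sigma(\bar N,\rho).
$$

*Proof.* Write $N=\bar N$. Choose sites $\boldsymbol\xi_0=\boldsymbol x^*,\boldsymbol\xi_1,\dots,\boldsymbol\xi_{2N}$ in order along the segment, with a small common spacing $h$.

*Step 1: The policy.* In the first $N$ steps, every agent measures at $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$. Let $f_0$ be the posterior mean of $f^1$ given these $nN$ measurements. The residual process $g=f^1-f_0$ is independent of them. Draw an independent uniform sign $\zeta$, and put

$$
W=f_0(\boldsymbol x^*)+\zeta u\sigma_\omega,\qquad \mathbb W=[W-\sigma_\omega/2,\,W+\sigma_\omega/2].
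$$

An agent with $j<N$ successes will store the sites $\boldsymbol\xi_{j+1},\dots,\boldsymbol\xi_{j+N}$. It makes a *trial* by measuring at $\boldsymbol\xi=\boldsymbol\xi_{j+N+1}$, which causes the similarity rule to delete $\boldsymbol\xi_{j+1}$. Put $z(y)=(y-f_0(\boldsymbol\xi))/\sigma_\omega$ and $b=\max_{y\in\mathbb W}|z(y)|$. If the first output component is $y$, the trial is declared a success with probability

$$
\mathbf 1_{\mathbb W}(y)\,\varphi(b)/\varphi(z(y))\le1 .
$$

After a failure, the agent measures at $\boldsymbol\xi_{j+1}$. The rule then deletes the failed trial and restores the previous set of sites. After $N$ successes, the agent stops measuring.

No successful trial is ever deleted, since $j+1\le N$. The final dataset therefore consists of the successes at $\boldsymbol\xi_{N+1},\dots,\boldsymbol\xi_{2N}$. An agent that needs $t$ trials finishes at step $N+N+2(t-N)=2t$.

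*Step 2: The retained outputs.* Condition on the $\sigma$-field $\mathcal C$ generated by $\boldsymbol f$, $\zeta$ and the initial measurements. Put $\gamma=g(\boldsymbol\xi)/\sigma_\omega$. The joint density of observing $y$ and succeeding is

$$
\sigma_\omega^{-1}\varphi(b)\exp\big(z(y)\gamma-\gamma^2/2\big)\mathbf 1_{\mathbb W}(y).
$$

Thus a trial succeeds with probability at least $\varphi(b+|\gamma|)>0$, and a successful output has density proportional to

$$
\exp\big(y\,g(\boldsymbol\xi)/\sigma_\omega^2\big)\mathbf 1_{\mathbb W}(y). \tag{10}
$$

Given $\mathcal C$, successful outputs at different sites or agents are independent.

*Step 3: Completion by step $T$.* Let $\mathcal A\in\mathcal C$ be the event that

$$
|f_0(\boldsymbol\xi_j)-f_0(\boldsymbol x^*)|+|g(\boldsymbol\xi_j)|\le\sigma_\omega/2,\qquad 0\le j\le2N .
$$

The increment variances of $f_0$ and $g$ sum to $\Delta^2$, which tends to zero on the sites as $h\to0$. Also $\operatorname{Var}g(\boldsymbol x^*)\to\underline\sigma^2<\sigma_\omega^2/N$. Hence $\Pr(\mathcal A^c)$ tends to a limit strictly below $2\Phi(-\sqrt N/2)\le e^{-N/8}$. For small $h$ we therefore have $\Pr(\mathcal A^c)\le e^{-N/8}$.

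On $\mathcal A$ we have $b+|\gamma|\le u+1$, so each trial succeeds with conditional probability at least $\varphi(u+1)$. Moreover,

$$
\lfloor T/2\rfloor\varphi(u+1)\ge\frac{11}{24}\cdot\frac{12N}{\sqrt{2\pi}}\ge2N .
$$

By comparison with a binomial variable and Chernoff's bound, a given agent is unfinished at step $T$ with conditional probability at most $e^{-N/4}$. Thus $\mathcal A$ holds and all agents finish, except with probability at most $(n+1)e^{-N/8}$.

*Step 4: Proof of (a).* Let $\mathbb D^\infty$ be the stored pairs when the policy is run to completion, which happens almost surely. By (10), their conditional law given $\mathcal C$ depends only on $U=(W,g,f^2,\dots,f^d)$. Therefore $\zeta$ and $\mathbb D^\infty$ are conditionally independent given $U$. Since $(g,f^2,\dots,f^d)$ is independent of $(W,\zeta)$, the law of $\zeta$ given $(U,\mathbb D^\infty)$ equals its law given $W$.

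Now $f^1(\boldsymbol x^*)=g(\boldsymbol x^*)+W-\zeta u\sigma_\omega$. Given $(U,\mathbb D^\infty)$, it takes two values at distance $2u\sigma_\omega$, and any prediction is at least $u\sigma_\omega$ from one of them. Let $\pi$ be the density of $f_0(\boldsymbol x^*)\sim\mathcal N(0,\varsigma^2)$. The probability of an error of at least $u\sigma_\omega$ is then at least

$$
\frac12\int\min\{\pi(w-u\sigma_\omega),\pi(w+u\sigma_\omega)\}\,dw=\Phi(-u\sigma_\omega/\varsigma).
$$

As $h\to0$, $\varsigma^2\to\kappa_0-\underline\sigma^2\ge\kappa_0/2$, so $\varsigma\ge\sqrt{\kappa_0}/2$ for small $h$. By Step 3, the data at step $T$ equal $\mathbb D^\infty$ except with probability at most $(n+1)e^{-N/8}$. This proves (a).

*Step 5: Proof of (b).* After completion, all agents have the same coefficients $\boldsymbol a=\bar{\boldsymbol K}_s^{-1}\boldsymbol k_s(\boldsymbol x^*)$. As $h\to0$,

$$
\boldsymbol a\to(\theta/N)\mathbf 1,\qquad \bar\sigma^2(N,\rho)\to\theta\sigma_\omega^2/N=(1-\theta)\kappa_0 .
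$$

For small $h$ the entries of $\boldsymbol a$ are positive. Let $A$ be their sum. All stored first components lie in $\mathbb W$, so $|\hat f_i^1(\boldsymbol x^*)-AW|\le A\sigma_\omega/2$ for any weights.

On $\mathcal A$ we have $|W-f^1(\boldsymbol x^*)|\ge(u-1/2)\sigma_\omega$. Also $|f^1(\boldsymbol x^*)|\le\sqrt{N\kappa_0}/2$, except with probability at most $e^{-N/8}$. Together these give

$$
|\hat f_i^1(\boldsymbol x^*)-f^1(\boldsymbol x^*)|\ge A(u-1)\sigma_\omega-|1-A|\sqrt{N\kappa_0}/2 .
$$

Divided by $\bar\sigma(N,\rho)$, the deterministic right side tends to $(u-1)\sqrt{\theta N}-\sqrt{N(1-\theta)}/2$. Since $N(1-\theta)\le\sigma_\omega^2/\kappa_0$, this limit strictly exceeds the factor in (b). A sufficiently small $h$ completes the proof. ∎

**Remark 6.** Take $u=\sqrt{2\log(T/(12\bar N))}-1$ in part (b), and recall that $\tilde\sigma_s\le\bar\sigma(\bar N,\rho)$ when nothing is truncated. Together with Theorem 2(c), this shows that the smallest $q$ for which (9) holds up to step $T$ with probability $1-\delta$ under all policies is

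$$
(1+o(1))\sqrt{2\bar N\log(T/\bar N)}
$$

as $\bar N\to\infty$ and $T/\bar N\to\infty$, with the other parameters fixed. The choice $u=1.05$ is admissible for $T=100\bar N$. At that step, (3) fails with probability tending to one whenever $\beta_\delta=o(\bar N)$. The bound of [1] therefore needs a restriction on how the inputs are generated.

**Remark 7.** Take $T=100\bar N$ and $u=\min\{1,\sqrt{\kappa_0}/(4\sigma_\omega)\}$ in part (a). For large $\bar N$, every predictor based on the stored pairs errs by at least $\min\{\sigma_\omega,\sqrt{\kappa_0}/4\}$ with probability at least $0.3$. This includes a centralized GP on all stored data. On the same stream, with $h$ small, Theorem 1 bounds the guarded error by $12B_T\sigma_\omega/\sqrt{\bar N}$. With measurements shared on a complete graph, the bound is $12B_T\sigma_\omega/\sqrt{n\bar N}$.

## V. Conclusion

Under feedback, a deletion rule that looks only at inputs can bias the retained outputs so strongly that no aggregation method recovers the function from them. A few running averages per stored sample repair this. They give a uniform guarantee with a logarithmic multiplier for every deletion rule and, with high probability, never increase the error of EIGP.

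Some limitations remain. The constant in Theorem 1 is not optimized, and Theorem 2(a) has the smaller multiplier for a single exogenous query. For smooth kernels, $\sigma_i^\star$ can be much larger than the posterior standard deviation, and we do not know whether Corollary 1 extends to them with comparable memory. Finally, the policy of Theorem 3 is a worst case, and we have not measured the bias under ordinary controllers.

## References

[1] Z. Yang, X. Dai, J. Cheng, Y. Huang, and P. Shi, "Quality or quantity? Error-informed selective online learning with Gaussian processes in multi-agent systems: Extended version," arXiv:2601.14275, 2026.

[2] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, 2012.

[3] A. Lederer, J. Umlauft, and S. Hirche, "Uniform error bounds for Gaussian process regression with application to safe control," *NeurIPS*, 2019.

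[4] Y. Zheng, "Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients," arXiv:2612.11358, 2026.

[5] J. Teutsch, O. Molodchyk, M. Leibold, T. Faulwasser, and A. Lederer, "On uniform error bounds for kernel regression under non-Gaussian noise," arXiv:2605.09757, 2026.

[6] Y. Abbasi-Yadkori, "Online learning for linearly parametrized control problems," Ph.D. thesis, University of Alberta, 2013.

[7] H. Flynn and D. Reeb, "Tighter confidence bounds for sequential kernel regression," arXiv:2403.12732, 2024.

[8] K. Iten, B. Lee, C. Li, L. Treven, A. Krause, and B. Sukhija, "Model-based reinforcement learning for control under time-varying dynamics," arXiv:2604.02260, 2026.

[9] H. Hu and D. Simchi-Levi, "Tight sequential confidence intervals for online kernel regression," arXiv:2611.19772, 2026.

[10] Z. Yang et al., "Streaming generated Gaussian process experts for online learning and control: Extended version," arXiv:2508.03679, 2025.

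[11] X. Dai, Z. Yang, W. Ren, and S. Hirche, "Asynchronous cooperative online learning for multi-robot control under computational delays," arXiv:2608.29562, 2026.

[12] Z. Yang et al., "COIN-GP: Cooperative online learning in networked distributed systems with partial measurements via Gaussian process regression," arXiv:2609.20598, 2026.

[13] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," arXiv:1312.1277, 2013.

[14] S. Shekhar and T. Javidi, "Gaussian process bandits with adaptive discretization," arXiv:1712.01447, 2017.

[15] H. Reeve, J. Mellor, and G. Brown, "The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates," arXiv:1803.00316, 2018.

[16] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *J. Comput. Syst. Sci.*, 1999.

[17] P. Gibbons and Y. Matias, "New sampling-based summary statistics for improving approximate query answers," *SIGMOD*, 1998.

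[18] T. Ma, K. Verchand, T. Berrett, T. Wang, and R. Samworth, "Estimation beyond missing (completely) at random," arXiv:2410.10704, 2024.

[19] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[20] J. Wenger, G. Pleiss, M. Pförtner, P. Hennig, and J. Cunningham, "Posterior and computational uncertainty in Gaussian processes," *NeurIPS*, 2022.

[21] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2004.

[22] R. Dudley, "Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points," *Adv. Math.*, 1979.

[23] N. Littlestone and M. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[24] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.
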